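\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\T}{\mathrm{T}^{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}

\title{A Nagumo theorem for differential inclusions with Cusco perturbations
of maximal monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

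\begin{document}
\maketitle

\begin{abstract}\noindent
Let $A$ be a maximal monotone operator on $\R^n$ and $F$ an upper
semicontinuous multifunction with nonempty convex compact values and linear
growth. We prove that a closed set $S\subset\overline{\dom A}$ is weak
invariant for $\dot x\in F(x)-A(x)$ if and only if $S\cap\dom A$ is dense in
$S$ and $F(x)-A(x)$ meets the Bouligand tangent cone to $S$ at every
$x\in S\cap\dom A$. When $F$ is continuous and one-sided Lipschitz, we obtain
the corresponding characterization of strong invariance. This removes the
projection, domain and boundedness hypotheses from the tangential criteria of
Adly, Hantoute and Nguyen, and leads to a characterization of all lower
semicontinuous weak and strong Lyapunov pairs. The theorem fails in the plane
if the tangent cone is convexified, and it fails in $\ell^2$ for a linear
self-adjoint operator.
\end{abstract}

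\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper determines which closed sets are weak or strong invariant for the
differential inclusion
\begin{equation}
\dot x(t)\in F(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad
x(0)=x_0\in\overline{\dom A}. \label{ieq}
\end{equation}
Here $A:\R^n\rightrightarrows\R^n$ is an arbitrary maximal monotone operator,
and $F:\R^n\rightrightarrows\R^n$ is Cusco (upper semicontinuous with nonempty
convex compact values) and has linear growth. Our main result,
Theorem~\ref{weak}, states that a closed set $S\subset\overline{\dom A}$ is
weak invariant if and only if
\begin{equation}
S=\overline{S\cap\dom A} \label{dens}
\end{equation}
and
\begin{equation}
[F(x)-A(x)]\cap\T_S(x)\ne\emptyset\qquad\forall x\in S\cap\dom A, \label{tang}
\end{equation}
where $\T_S$ is the Bouligand tangent cone. Nothing else is assumed about $S$
or $A$. In particular, no differential condition is needed at the points of
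$S\setminus\dom A$, although solutions leave these points with infinite speed,
and although these points may form a residual subset of $S$.

For $A=0$ this is the viability theorem of Nagumo \cite{Na} and Haddad
\cite{Ha}; see \cite{AC}, and see \cite{CLSW,DRW} for normal cone criteria and
strong invariance. That theorem does not apply to \eqref{ieq}, because
$S\cap\dom A$ need not be locally compact and the minimal section $A^\circ$
need not be locally bounded on it.

For general $A$, the literature contains two kinds of criteria. Those of the
first kind are implicit. They use the solutions of $\dot x\in v-A(x)$ in place
of half-lines, and they are imposed on the whole of $S\cap\overline{\dom A}$.
They are available for $m$-accretive operators in Banach spaces; see Bothe
\cite{Bo1}, the monograph \cite{CNV} for multivalued perturbations, and the
recent paper \cite{Bo2} for Carath\'eodory perturbations. The
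characterizations of Lyapunov functions in \cite{CM,KS} also involve the
semigroup.

Criteria of the second kind use only the values of $F$ and $A$. For
single-valued Lipschitz perturbations $f$ in Hilbert spaces they were developed
in \cite{AHT1,AHT2,AHN1}. In \cite{AHN1} the unboundedness of $A$ is handled by
means of the cones to the truncated sets
$\{x\in S\cap\dom A:\|(f(x)-A(x))^\circ\|\le m\}$, so that a tangent direction
has to be realized by points with uniformly bounded velocities. Applications to
asymptotic behaviour are given in \cite{DST,STD}. The work closest to ours is
that of Adly, Hantoute and Nguyen \cite{AHN2}, who treat \eqref{ieq} with a
Lipschitz Cusco mapping $F$ and use the cones to $S$ itself. They characterize
strong invariance \cite[Theorem~4.5]{AHN2} under the hypothesis
\begin{equation}
\Pi_S(x)\subset\dom A\qquad\forall x\in\dom A, \label{cond}
\end{equation}
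where $\Pi_S$ is the projection onto $S$; this hypothesis also appears in
\cite{BP}. They characterize weak invariance \cite[Theorem~4.7]{AHN2} when
$S\subset\dom A$ and $A^\circ$ is locally bounded on $S$.

Each of these two hypotheses implies \eqref{dens}, and an invariant set may
violate both (Example~\ref{ex1}). Condition \eqref{dens}, on the other hand, is
necessary for invariance. We also drop the Lipschitz assumption on $F$ for weak
invariance, and relax it to continuity and a one-sided Lipschitz condition for
strong invariance (Theorem~\ref{strong}). To our knowledge, the sufficiency of
\eqref{dens}--\eqref{tang} is new even for $F=0$.

The main step is to show that \eqref{dens} and \eqref{tang} force the inclusion
in \eqref{cond} for all $x$ in the relative interior of $\dom A$. We do this by
a Baire category argument on the closure of the set of offending nearest
points. The argument needs both the Bouligand cone and finite dimension, and so
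does the result. Unlike in the classical theory and in \cite{AHN2}, condition
\eqref{tang} cannot be replaced by its convexified or normal cone version, even
in $\R^2$ (Example~\ref{ex2}). In $\ell^2$, a compact set containing no
trajectory can satisfy \eqref{dens} and \eqref{tang} (Example~\ref{ex3}).

Section~2 fixes the notation and states the known results that we use.
Section~3 collects properties of the solutions of \eqref{ieq}. The invariance
theorems and the examples are in Section~4, and Section~5 applies the theorems
to Lyapunov pairs.

\section{Notation and main tools}

We write $\theta$ for the origin, $\B(x,\rho)$ for the closed ball with center
$x$ and radius $\rho$, and $\B_\rho:=\B(\theta,\rho)$. The interior, relative
interior, boundary and convex hull of a set $S$ are $\inte S$, $\ri S$, $\bd S$
and $\co S$. Its distance and support functions are $d_S$ and $\sigma_S$, and
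\[
\|S\|:=\sup_{v\in S}\|v\|,\qquad \Pi_S(y):=\{x\in S:\|y-x\|=d_S(y)\}.
\]
For $x\in S$, the \emph{Bouligand tangent cone} $\T_S(x)$ consists of the
limits of $t_k^{-1}(x_k-x)$ with $x_k\in S$ and $t_k\downarrow0$. A vector
$\xi$ lies in the \emph{proximal normal cone} $\N^P_S(x)$ if
$\la\xi,z-x\ra\le O(\|z-x\|^2)$ as $z\to x$ in $S$, and in the \emph{Fr\'echet
normal cone} $\N^F_S(x)$ if $\la\xi,z-x\ra\le o(\|z-x\|)$. We have
$y-x\in\N_S^P(x)$ whenever $x\in\Pi_S(y)$, and
\begin{equation}
\N^P_S(x)\subset\N^F_S(x)=\{\xi:\la\xi,w\ra\le0\ \ \forall w\in\T_S(x)\}.
\label{polar}
\end{equation}
For convex $S$, both cones equal the usual normal cone $\N_S(x)$. The
\emph{contingent derivative} of a lower semicontinuous (lsc) function
$V:\R^n\to\R\cup\{+\infty\}$ at $x\in\dom V$ is
\[
V'(x;w):=\liminf_{t\downarrow0,\ w'\to w}\frac{V(x+tw')-V(x)}{t}.
\]

Throughout the paper, $F$ is Cusco with $\|F(x)\|\le c(1+\|x\|)$ for some
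constant $c$, the operator $A$ is maximal monotone and is identified with its
graph, and
\[
D:=\dom A,\qquad C:=\overline{D}.
\]
We use the following classical facts (\cite{Br}, \cite[Chapter~12]{RW}). The
set $C$ is convex and $\ri C=\ri D\subset D$. The operator $A$ has a closed
graph and convex values, it is locally bounded on $\inte C$, and
$A(x)+\N_C(x)=A(x)$ for $x\in D$. The element of least norm in $A(x)$ is
denoted by $A^\circ(x)$.

We also use two standard facts on selections (see \cite{AC} and
\cite[Chapter~14]{RW}). First, if $\Phi_1,\dots,\Phi_l$ have closed graphs and
$y,w$ are measurable functions with $w(t)\in\sum_i\Phi_i(y(t))$ a.e., then $w$
is a sum of measurable selections of the mappings $\Phi_i(y(\cdot))$. Second,
let $G$ be Cusco, let continuous functions $y_k$ converge uniformly to $y$ on
$[0,T]$, and let $f_k$ be a measurable selection of $G(y_k(\cdot))$. Then a
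subsequence of $(f_k)$ converges weakly$^*$ in $L^\infty$ to a selection of
$G(y(\cdot))$. We call this the \emph{convergence theorem}.

The next three lemmas are known. The first says that integral solutions are
strong solutions in finite dimension.

\begin{lemma}[B\'enilan--Br\'ezis \cite{BB}; {\cite[Propositions 3.6 and
3.8]{Br}}]\label{BB}
Let $f\in L^1(0,T;\R^n)$ and let $x:[0,T]\to C$ be continuous. Then $x$ is
locally absolutely continuous on $(0,T)$ with $\dot x(t)\in f(t)-A(x(t))$ a.e.
if and only if, for all $(z,z^*)\in A$ and $0\le s\le t\le T$,
\begin{equation}
\tfrac12\|x(t)-z\|^2\le\tfrac12\|x(s)-z\|^2
+\int_s^t\la f(\sigma)-z^*,x(\sigma)-z\ra\,d\sigma. \label{int}
\end{equation}
\end{lemma}

\begin{lemma}[Haddad \cite{Ha}; {\cite[Chapter 4]{AC}}]\label{Haddad}
Let $K\subset\R^d$ be locally compact, and let $H:K\rightrightarrows\R^d$ be a
bounded Cusco mapping with $H(z)\cap\T_K(z)\ne\emptyset$ for all $z\in K$. Then
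each point of $K$ is the initial value of a Lipschitz solution
$z:[0,T)\to K$ of $\dot z\in H(z)$, with $T>0$, such that either $T=+\infty$ or
$z(t)$ tends to a point of $\overline K\setminus K$ as $t\uparrow T$.
\end{lemma}

\begin{lemma}[Fort \cite{Fo}]\label{Fort}
An upper semicontinuous mapping from a complete metric space into the nonempty
compact subsets of $\R^n$ is continuous for the Hausdorff distance at every
point of a residual set.
\end{lemma}

\section{Solutions of the system}

This section gives a compactness property of the solutions of \eqref{ieq}, and
describes the velocities at points of $D$ and near points of $C\setminus D$.

\begin{definition}
Let $I$ be $[0,T]$, $[0,T)$ or $[0,+\infty)$, with $T>0$. A \emph{solution on
$I$} is a continuous function $x:I\to\R^n$ which is locally absolutely
continuous in the interior of $I$ and satisfies
$\dot x(t)\in F(x(t))-A(x(t))$ a.e. When no interval is mentioned,
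$I=[0,+\infty)$.
\end{definition}

In particular, $x(t)\in D$ for a.e. $t$, and $x(t)\in C$ for all $t$.

\begin{proposition}\label{compact}
\begin{itemize}
\item[(i)] A continuous function $x:[0,T]\to C$ is a solution if and only if
\eqref{int} holds for some measurable selection $f$ of $F(x(\cdot))$. In that
case, for $(z,z^*)\in A$ and $s\le t$,
\begin{equation}
\|x(t)-z\|\le\|x(s)-z\|+\int_s^t\|f(\sigma)-z^*\|\,d\sigma. \label{dist}
\end{equation}
\item[(ii)] Concatenations of solutions and uniform limits of solutions on
$[0,T]$ are solutions.
\item[(iii)] Given $\rho,T>0$, the solutions which start in $\B_\rho$ and are
defined on subintervals of $[0,T]$ are uniformly bounded and have a common
modulus of continuity.
\end{itemize}
\end{proposition}

\begin{proof}
The equivalence in (i) follows from measurable selection and Lemma~\ref{BB}.
By monotonicity, $\frac{d}{dt}\|x(t)-z\|\le\|f(t)-z^*\|$ a.e., which gives
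\eqref{dist}. Inequality \eqref{int} is preserved by concatenation and, by the
convergence theorem, by uniform limits. This proves (ii).

For (iii), inequality \eqref{dist} with a fixed pair $(z,z^*)$, the growth of
$F$ and Gronwall's lemma give $R$ and $m$ such that $\|x(t)\|\le R$ and
$\|f(t)\|\le m$ for all the solutions considered. Given $\delta>0$, choose
finitely many $(z_i,z_i^*)\in A$ such that the balls $\B(z_i,\delta)$ cover
$C\cap\B_R$. Applying \eqref{dist} with some $z_i\in\B(x(s),\delta)$, we get
\[
\|x(t)-x(s)\|\le2\delta+(m+\max_i\|z_i^*\|)(t-s). \qedhere
\]
\end{proof}

\begin{proposition}\label{velocity}
Let $x(\cdot)$ be a solution with $x(0)=x_0\in D$. Then $t^{-1}(x(t)-x_0)$ is
bounded as $t\downarrow0$, and all its cluster points belong to
$F(x_0)-A(x_0)$. If $F(x_0)=\{v\}$, it converges to $v-\Pi_{A(x_0)}(v)$.
\end{proposition}

\begin{proof}
By \eqref{dist} with $z=x_0$ and the upper semicontinuity of $F$,
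\begin{equation}
\limsup_{t\downarrow0}t^{-1}\|x(t)-x_0\|\le\|F(x_0)-x^*\|
\qquad\forall x^*\in A(x_0). \label{speed}
\end{equation}
Let $t_k^{-1}(x(t_k)-x_0)\to w$ with $t_k\downarrow0$. Along a subsequence,
$t_k^{-1}\int_0^{t_k}f$ converges to some $v$, and $v\in F(x_0)$ because $F$ is
Cusco. Dividing \eqref{int} on $[0,t_k]$ by $t_k$ and passing to the limit, we
obtain
\[
\la w,x_0-z\ra\le\la v-z^*,x_0-z\ra\qquad\forall(z,z^*)\in A.
\]
By maximality, $v-w\in A(x_0)$. If $F(x_0)=\{v\}$, then \eqref{speed} shows
that $w$ is the element of least norm in $v-A(x_0)$.
\end{proof}

Near a point $u\in C\setminus D$, all velocities point almost in a direction of
$-\N_C(u)$. We use this in the following form.

\begin{lemma}\label{blowup}
Let $u\in C\setminus D$. Let $\gamma:\R^n\times\R^n\to\R$ be continuous and
positively homogeneous in its second variable, with $\gamma(u,-\nu)<0$ for all
$\nu\in\N_C(u)\setminus\{\theta\}$. Then there is $r>0$ such that
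\[
\gamma(x,w)<0\qquad\forall x\in D\cap\B(u,r),\ \forall w\in F(x)-A(x).
\]
\end{lemma}

\begin{proof}
Otherwise there are $x_k\to u$, $v_k\in F(x_k)$ and $w_k\in v_k-A(x_k)$ with
$\gamma(x_k,w_k)\ge0$. The sequence $(v_k)$ is bounded, $A$ has a closed graph
and $u\notin D$, so $\|w_k\|\to\infty$. We may assume that
$-w_k/\|w_k\|\to\nu$. For $(z,z^*)\in A$, dividing
$\la v_k-w_k-z^*,x_k-z\ra\ge0$ by $\|w_k\|$ gives $\la\nu,u-z\ra\ge0$ in the
limit. Hence $\nu$ is a unit vector of $\N_C(u)$ with $\gamma(u,-\nu)\ge0$, a
contradiction.
\end{proof}

\section{Weak and strong invariant sets}

We now characterize the invariant sets of \eqref{ieq}. Solutions take their
values in $C$, so only $S\cap C$ matters. Unless stated otherwise, $S$ is a
nonempty closed subset of $C$.

\begin{definition}
The set $S$ is \emph{weak invariant} if from each $x_0\in S$ there starts a
solution of \eqref{ieq} with values in $S$. It is \emph{strong invariant} if
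all solutions starting in $S$ have their values in $S$.
\end{definition}

For $x_0\in S$, let $\tau(x_0)\in[0,+\infty]$ be the supremum of the numbers
$T>0$ for which there is a solution $x:[0,T]\to S$ with $x(0)=x_0$. We set
$\tau(x_0):=0$ if there is no such $T$.

\begin{lemma}\label{tau}
\begin{itemize}
\item[(i)] For each $T>0$, the set $\{x\in S:\tau(x)\ge T\}$ is closed.
\item[(ii)] If $0<\tau(x_0)<+\infty$, there is a solution
$x:[0,\tau(x_0)]\to S$ from $x_0$ whose endpoint $x_1$ satisfies
$\tau(x_1)=0$.
\item[(iii)] If $\tau>0$ on $S$, then $S$ is weak invariant.
\end{itemize}
\end{lemma}

\begin{proof}
Consider solutions $y_k:[0,T_k]\to S$ with $y_k(0)\to x_0$ and
$T_k\to T\in(0,+\infty]$. Proposition~\ref{compact}, the Arzel\`a--Ascoli
theorem and a diagonal argument give a solution $[0,T)\to S$ from $x_0$. If $T$
is finite, this solution is uniformly continuous and extends to $[0,T]$. This
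proves (i), and shows that a positive supremum $\tau(x_0)$ is attained, whether
it is finite or not. In (ii), if $\tau(x_1)$ were positive, a concatenation
would contradict the definition of $\tau(x_0)$. Finally, if $\tau>0$ on $S$,
then (ii) gives $\tau\equiv+\infty$, and (iii) follows.
\end{proof}

The next two propositions are stated under the normalization
\begin{equation}
\theta\in\inte C,\qquad\theta\in A(\theta), \label{norm}
\end{equation}
which will be removed in the proof of Theorem~\ref{weak}. They involve the set
\[
Z:=\Big(\bigcup_{y\in\inte C}\Pi_S(y)\Big)\setminus D
\]
and the inequality
\begin{equation}
\sup_{\xi\in\N^P_S(x)}\ \inf_{v\in F(x)}\ \inf_{x^*\in A(x)}
\la\xi,v-x^*\ra\le0\qquad\forall x\in S\cap D, \label{ham}
\end{equation}
which follows from \eqref{tang} by \eqref{polar}. The first proposition is a
local existence result away from $Z$. Its proof uses the proximal aiming method
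(see \cite[Chapter~4]{CLSW}) inside a shrunken copy of $C$, on which $A$ is
locally bounded.

\begin{proposition}\label{local}
Assume \eqref{norm} and \eqref{ham}. Then $\tau(x_0)>0$ for every
$x_0\in S\setminus\overline Z$.
\end{proposition}

\begin{proof}
Choose $r>0$ with $\B(x_0,2r)\cap Z=\emptyset$. For $y\in\B(x_0,r)$ we have
$\Pi_S(y)\subset\B(x_0,2r)$. Hence
\begin{equation}
\Pi_S(y)\subset D\qquad\forall y\in\B(x_0,r)\cap\inte C. \label{good}
\end{equation}
The mapping $G(y):=\co F(\Pi_S(y))$ is Cusco on $\R^n$ and equals $F$ on $S$.
Let $m$ be a bound for $\|G\|$ on $\B(x_0,r)$, and let $R:=\|x_0\|+r$.

\medskip\noindent\emph{Step 1: approximate solutions.}
Fix $\eps\in(0,\frac12]$ with $\eps\|x_0\|\le r/2$, and put $\lambda:=1-\eps$.
The compact set $\lambda C\cap\B(x_0,r)$ lies in $\inte C$, so $\|A\|$ is
bounded on it by some $m_\eps$. Define
\begin{align*}
\psi_\eps(y)&:=\tfrac\lambda2\,d_S^2(y)+\tfrac\eps2\,\|y\|^2,\\
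K&:=\{(y,\alpha):y\in\lambda C,\ \|y-x_0\|<r,\ \psi_\eps(y)\le\alpha\},\\
H(y,\alpha)&:=\big(G(y)-A(y)-(\N_{\lambda C}(y)\cap\B_{m+m_\eps})\big)
\times\{\eps mR\}.
\end{align*}
The set $K$ is locally compact, and $H$ is a bounded Cusco mapping on $K$. We
check the tangency condition of Lemma~\ref{Haddad} at a point
$(y,\alpha)\in K$.

Take $x\in\Pi_S(y)$ and $y^*\in A(y)$, and let $v$ minimize $\la y-x,\cdot\ra$
over $F(x)\subset G(y)$. By \eqref{good}, $x\in S\cap D$. Monotonicity and
\eqref{ham} give
\[
\la y-x,v-y^*\ra\le\inf_{x^*\in A(x)}\la y-x,v-x^*\ra\le0 .
\]
By Moreau's decomposition, $v-y^*=w+\nu$ with $w\in\T_{\lambda C}(y)$,
$\nu\in\N_{\lambda C}(y)$ and $\|\nu\|\le m+m_\eps$. We have
$\la\nu,y-\lambda x\ra\ge0$ because $\lambda x\in\lambda C$, and
$\la y^*,y\ra\ge0$ because $\theta\in A(\theta)$. Since
$y-\lambda x=\lambda(y-x)+\eps y$, it follows that
\[
\la y-\lambda x,w\ra\le\lambda\la y-x,v-y^*\ra+\eps\la y,v-y^*\ra\le\eps mR .
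\]
Moreover, the bound $d_S(y+h)\le\|y+h-x\|$ yields
\[
\psi_\eps(y+h)\le\psi_\eps(y)+\la y-\lambda x,h\ra+\tfrac12\|h\|^2
\qquad\forall h\in\R^n .
\]
Choose $t_j\downarrow0$ and $w_j\to w$ with $y+t_jw_j\in\lambda C$. Then
$\psi_\eps(y+t_jw_j)\le\alpha+t_j\eps mR+o(t_j)$. Therefore
$(w,\eps mR)\in H(y,\alpha)\cap\T_K(y,\alpha)$.

We apply Lemma~\ref{Haddad} from the point
$(\lambda x_0,\psi_\eps(\lambda x_0))$. It gives a Lipschitz function
$y_\eps:[0,T_\eps)\to\lambda C\cap\B(x_0,r)$ with $y_\eps(0)=\lambda x_0$ and
\begin{equation}
\psi_\eps(y_\eps(t))\le\psi_\eps(\lambda x_0)+\eps mRt . \label{psi}
\end{equation}
If $T_\eps$ is finite, then $\|y_\eps(t)-x_0\|\to r$ as $t\uparrow T_\eps$. We
can write $\dot y_\eps=f_\eps-y_\eps^*-\nu_\eps$, with measurable selections
$f_\eps$ of $G(y_\eps)$, $y^*_\eps$ of $A(y_\eps)$ and $\nu_\eps$ of
$\N_{\lambda C}(y_\eps)$. For every $(z,z^*)\in A$ we then have, a.e.,
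\begin{equation}
\begin{split}
\frac{d}{dt}\,\tfrac12\|y_\eps-\lambda z\|^2
&\le\la f_\eps-y_\eps^*,\lambda(y_\eps-z)+\eps y_\eps\ra\\
&\le\lambda\la f_\eps-z^*,y_\eps-z\ra+\eps mR .
\end{split}\label{approx}
\end{equation}

\medskip\noindent\emph{Step 2: passage to the limit.}
Given $\delta>0$, choose finitely many $(z_i,z_i^*)\in A$ such that the balls
$\B(z_i,\delta)$ cover $C\cap\B_{2R}$. For these pairs, the right-hand side of
\eqref{approx} is at most a constant $M_\delta$ independent of $\eps$. Let
$0\le s\le t<T_\eps$. Since $\lambda^{-1}y_\eps(s)\in C\cap\B_{2R}$, we have
$\|y_\eps(s)-\lambda z_i\|\le\delta$ for some $i$. Then \eqref{approx} gives
\[
\|y_\eps(t)-y_\eps(s)\|\le2\delta+\sqrt{2M_\delta(t-s)} .
\]
Thus the functions $y_\eps$ have a common nondecreasing modulus of continuity
$\omega$. Fix $T>0$ with $\omega(T)<r/2$. As $\|y_\eps(0)-x_0\|\le r/2$, we
have $T_\eps>T$ for all $\eps$.

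Along a sequence $\eps\downarrow0$, the functions $y_\eps$ converge uniformly
on $[0,T]$ to a function $y$ with $y(0)=x_0$, and $f_\eps$ converges
weakly$^*$ to a selection $f$ of $G(y(\cdot))$. By \eqref{psi}, $y$ has values
in $S$, so $f(t)\in F(y(t))$ a.e. Integrating \eqref{approx} and passing to the
limit, we see that $y$ and $f$ satisfy \eqref{int}. By
Proposition~\ref{compact}(i), $y$ is a solution, and $\tau(x_0)\ge T$.
\end{proof}

The following proposition is the central step of the paper.

\begin{proposition}\label{baire}
Assume \eqref{norm}, \eqref{dens} and \eqref{tang}. Then $Z=\emptyset$.
\end{proposition}

\begin{proof}
Suppose that $E:=\overline Z\subset S$ is nonempty. Since \eqref{tang} implies
\eqref{ham}, Proposition~\ref{local} gives
\begin{equation}
\tau>0\quad\text{on }S\setminus E. \label{offE}
\end{equation}

\medskip\noindent\emph{Step 1: $\tau=0$ on $Z$.}
Let $z\in Z$, so that $z\in\Pi_S(y)\setminus D$ for some $y\in\inte C$. Every
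nonzero $\nu\in\N_C(z)$ satisfies $\la\nu,z-y\ra>0$. Hence Lemma~\ref{blowup}
applies at $z$ to $\gamma(x,w):=\la w,x-y\ra$. It shows that, along any
solution starting at $z$, the function $\|x(t)-y\|^2$ has a negative derivative
for a.e. small $t$. Thus $\|x(t)-y\|<\|z-y\|=d_S(y)$, and so $x(t)\notin S$,
for all small $t>0$.

\medskip\noindent\emph{Step 2: choice of a generic point of $E$.}
The set $D$ is the union of the closed sets
$\{x:A(x)\cap\B_k\ne\emptyset\}$, $k\ge1$. So $E\setminus D$ is a $G_\delta$
subset of $E$, and it is dense in $E$ because it contains $Z$. The mapping
$\Gamma(x):=\N_C(x)\cap\B_1$ is upper semicontinuous on $E$, with nonempty
compact values. By Lemma~\ref{Fort} and Baire's theorem, there is a point
$u\in E\setminus D$ at which the restriction of $\Gamma$ to $E$ is continuous.
Choose $r>0$ such that $\Gamma(u)\subset\Gamma(x)+\B_{1/2}$ for all
$x\in E\cap\B(u,r)$. With $N:=\N_C(u)$, this implies
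\begin{equation}
\la\nu,z-x\ra\le\tfrac12\|\nu\|\,\|z-x\|
\qquad\forall\nu\in N,\ x\in E\cap\B(u,r),\ z\in C. \label{flat}
\end{equation}
Note that $u\ne\theta$, and define the continuous sublinear function
\[
g(w):=d_N(-w)+\frac{\la w,u\ra}{2\|u\|}.
\]
We claim that
\begin{equation}
g(x-z)\ge0\qquad\forall x\in E\cap\B(u,r),\ z\in C. \label{gE}
\end{equation}
Indeed, let $h:=z-x$ and $\nu:=\Pi_N(h)$. By \eqref{flat},
$\|\nu\|^2=\la\nu,h\ra\le\frac12\|\nu\|\|h\|$. Hence
$d_N(h)=\|h-\nu\|\ge\frac12\|h\|$, and $g(-h)\ge0$.

On the other hand, $g(-\nu)=-\la\nu,u\ra/(2\|u\|)<0$ for every nonzero
$\nu\in N$, because $\theta\in\inte C$. By Lemma~\ref{blowup}, we may decrease
$r$ so that
\begin{equation}
g(w)<0\qquad\forall x\in D\cap\B(u,r),\ w\in F(x)-A(x). \label{gF}
\end{equation}
Let $U$ be the open ball with center $u$ and radius $r/2$. By
Proposition~\ref{compact}(iii), there is $T>0$ such that all solutions which
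start in $U$ and are defined on subintervals of $[0,T]$ remain in $\B(u,r)$.

\medskip\noindent\emph{Step 3: $\tau\ge T$ on $(S\setminus E)\cap U$.}
Let $x_0$ belong to this set, and suppose that $t_0:=\tau(x_0)<T$. By
\eqref{offE}, $t_0>0$. Lemma~\ref{tau}(ii) gives a solution
$x:[0,t_0]\to S$ from $x_0$ with $\tau(x(t_0))=0$. This solution remains in
$\B(u,r)$, and $x(t_0)\in E$ by \eqref{offE}. For $0<s<t_0/3$, Jensen's
inequality and \eqref{gF} give
\[
g\big(x(t_0-s)-x(s)\big)\le\int_s^{t_0-s}g(\dot x(t))\,dt
\le\int_{t_0/3}^{2t_0/3}g(\dot x(t))\,dt<0 .
\]
Letting $s\downarrow0$, we get $g(x(t_0)-x_0)<0$. This contradicts \eqref{gE}.

\medskip\noindent\emph{Step 4: $(S\setminus E)\cap U$ is dense in $S\cap U$.}
By \eqref{dens}, it is enough to approximate a point $x\in S\cap D\cap U$. By
\eqref{tang}, there are $x_k\in S$ and $t_k\downarrow0$ such that
$t_k^{-1}(x_k-x)\to w\in F(x)-A(x)$. By \eqref{gF}, $g(w)<0$. So, for large
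$k$, we have $x_k\in U$ and $g(x_k-x)<0$. Then \eqref{gE} shows that
$x_k\notin E$.

\medskip
Steps 3 and 4 and Lemma~\ref{tau}(i) give $\tau\ge T$ on $S\cap U$. But $U$
meets $Z$, since $u\in\overline Z$. This contradicts Step 1.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{weak}
Let $A$ be maximal monotone on $\R^n$, let $F$ be Cusco with linear growth, and
let $S$ be a closed subset of $\overline{\dom A}$. The following statements are
equivalent, where $\N_S$ is either $\N^P_S$ or $\N^F_S$.
\begin{itemize}
\item[(i)] $S$ is weak invariant for \eqref{ieq}.
\item[(ii)] $S\cap\dom A$ is dense in $S$ and, for every $x\in S\cap\dom A$,
\[
[F(x)-A(x)]\cap\T_S(x)\ne\emptyset .
\]
\item[(iii)] $\Pi_S(y)\subset\dom A$ for every $y\in\ri(\dom A)$ and, for every
$x\in S\cap\dom A$,
\[
\sup_{\xi\in\N_S(x)}\ \inf_{v\in F(x)}\ \inf_{x^*\in A(x)}
\la\xi,v-x^*\ra\le0 .
\]
\end{itemize}
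\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $x(\cdot)$ be a solution with values in $S$ starting
at $x_0\in S$. Since $x(t)\in S\cap D$ for a.e. $t$, we have
$x_0\in\overline{S\cap D}$. If $x_0\in D$, Proposition~\ref{velocity} provides
a cluster point of $t^{-1}(x(t)-x_0)$, which lies in $F(x_0)-A(x_0)$ and in
$\T_S(x_0)$.

For the other implications we reduce to \eqref{norm}. After a translation,
$\theta\in\ri C$. Let $X$ be the linear span of $C$, let $P$ be the orthogonal
projection onto $X$, and fix $a_0\in A(\theta)$. For $x\in X$ put
\[
\tilde A(x):=P(A(x)-a_0),\qquad\tilde F(x):=P(F(x)-a_0).
\]
Since $A(x)+X^\perp=A(x)$, the operator $\tilde A$ is maximal monotone on $X$
with domain $D$, and
\[
F(x)-A(x)=\tilde F(x)-\tilde A(x)+X^\perp\qquad\forall x\in D.
\]
The mapping $\tilde F$ is Cusco with linear growth, and $\tilde A$ satisfies
\eqref{norm} in $X$. Velocities of curves in $C$ and tangent vectors to $S$ lie
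in $X$. Hence the two systems have the same solutions, and (ii) is the same
statement for both. Proximal normals to $S$ in $X$ are proximal normals in
$\R^n$, so the inequality in (iii) implies \eqref{ham} for the reduced system.
The first condition in (iii) says that the set $Z$ of the reduced system is
empty.

(ii)$\Rightarrow$(iii). The first condition follows from
Proposition~\ref{baire} applied to the reduced system. The inequality follows
from \eqref{polar}.

(iii)$\Rightarrow$(i). Proposition~\ref{local}, applied to the reduced system,
gives $\tau>0$ on $S$. We conclude by Lemma~\ref{tau}(iii).
\end{proof}

The set $S=C$ satisfies (iii), because $A(x)+\N_C(x)=A(x)$. We thus recover the
known fact \cite{AD} that \eqref{ieq} has a solution for every $x_0\in C$. If
only initial points in $\dom A$ are of interest, the two conditions in (ii)
merge into one.

\begin{corollary}
Let $S$ be any closed subset of $\R^n$. From each point of $S\cap\dom A$ there
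starts a solution of \eqref{ieq} with values in $S$ if and only if
\[
[F(x)-A(x)]\cap\T_{S\cap\dom A}(x)\ne\emptyset\qquad\forall x\in S\cap\dom A .
\]
\end{corollary}

\begin{proof}
The set $S':=\overline{S\cap D}$ satisfies $S'\cap D=S\cap D$, and it has the
same tangent cones as $S\cap D$. Sufficiency follows from Theorem~\ref{weak}
applied to $S'$. A solution with values in $S$ has its values in $S'$, so
necessity follows from Proposition~\ref{velocity}.
\end{proof}

We turn to strong invariance. The mapping $F$ is \emph{locally one-sided
Lipschitz} if for each $R>0$ there is $L_R\ge0$ such that
\[
\sigma_{F(y)}(y-x)-\sigma_{F(x)}(y-x)\le L_R\|y-x\|^2\qquad\forall x,y\in\B_R .
\]
Every Lipschitz Cusco mapping is continuous, has linear growth and has this
property. As in \cite{DRW}, we deduce strong invariance from the weak
invariance for a suitable submultifunction of $F$. We choose it by the extremal
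aiming rule of Krasovskii and Subbotin \cite{KrS}.

\begin{theorem}\label{strong}
In the setting of Theorem~\ref{weak}, assume also that $F$ is continuous and
locally one-sided Lipschitz. The following statements are equivalent.
\begin{itemize}
\item[(i)] $S$ is strong invariant for \eqref{ieq}.
\item[(ii)] $S\cap\dom A$ is dense in $S$ and, for every $x\in S\cap\dom A$,
\[
v-\Pi_{A(x)}(v)\in\T_S(x)\qquad\forall v\in F(x).
\]
\item[(iii)] $S\cap\dom A$ is dense in $S$ and, for every $x\in S\cap\dom A$,
\[
[v-A(x)]\cap\T_S(x)\ne\emptyset\qquad\forall v\in F(x).
\]
\item[(iv)] $\Pi_S(y)\subset\dom A$ for every $y\in\ri(\dom A)$ and, for every
$x\in S\cap\dom A$,
\[
\sup_{\xi\in\N_S(x)}\ \sup_{v\in F(x)}\ \inf_{x^*\in A(x)}
\la\xi,v-x^*\ra\le0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Since solutions exist, $S$ is weak invariant, and
\eqref{dens} holds. Let $x\in S\cap D$ and $v\in F(x)$. The function
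$f(y):=\Pi_{F(y)}(v)$ is a continuous selection of $F$ with $f(x)=v$. The
inclusion $\dot y\in f(y)-A(y)$ has a solution starting at $x$. It also solves
\eqref{ieq}, so it remains in $S$. By Proposition~\ref{velocity} applied to
$f$, its right derivative at $0$ is $v-\Pi_{A(x)}(v)$, and this vector
therefore lies in $\T_S(x)$.

(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(iv). The first condition follows from the implication
(ii)$\Rightarrow$(iii) of Theorem~\ref{weak}, and the inequality follows from
\eqref{polar}.

(iv)$\Rightarrow$(i). Let $y(\cdot)$ be a solution with $y(0)\in S$, and put
$y(t):=y(0)$ for $t<0$. On $\R\times\R^n$ define
$\hat A(t,x):=\{0\}\times A(x)$ and
\[
\hat F(t,x):=\{1\}\times
\{v\in F(x):\la v,y(t)-x\ra=\sigma_{F(x)}(y(t)-x)\}.
\]
The operator $\hat A$ is maximal monotone. Since $F$ and $y(\cdot)$ are
continuous, $\hat F$ is Cusco, and it has linear growth. By (iv), the set
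$\R\times S$ satisfies statement (iii) of Theorem~\ref{weak} for
$(\hat F,\hat A)$. So this system has a solution $t\mapsto(t,x(t))$ with
$x(0)=y(0)$ and $x(t)\in S$ for all $t\ge0$. Fix $T>0$, and let $R$ bound
$\|x(\cdot)\|$ and $\|y(\cdot)\|$ on $[0,T]$. By the monotonicity of $A$ and
the definition of $\hat F$, a.e. on $[0,T]$,
\[
\frac{d}{dt}\,\tfrac12\|y-x\|^2\le\sigma_{F(y)}(y-x)-\sigma_{F(x)}(y-x)
\le L_R\|y-x\|^2 .
\]
Applying Gronwall's lemma on $[s,T]$ and letting $s\downarrow0$, we get $y=x$
on $[0,T]$. Hence $y(\cdot)$ remains in $S$.
\end{proof}

We close the section with three examples, all with $F\equiv\{\theta\}$. The
first is an invariant set covered by neither of the two invariance theorems of
\cite{AHN2}.

\begin{example}\label{ex1}
On the half-plane $\{(s,t):t>0\}$ let $A_0(s,t):=(s,-s^2/t)$. This mapping is
monotone, since
\[
\la A_0(s,t)-A_0(s',t'),(s,t)-(s',t')\ra=tt'\,(s/t-s'/t')^2 .
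\]
Let $A$ be a maximal monotone extension with domain in the closed half-plane
\cite[Chapter~II]{Br}. As $A_0$ is continuous, $A=A_0$ on the open half-plane.
We have $\theta\in D$, because $A_0(0,t)=\theta$ and the graph of $A$ is
closed. The points $(\pm1,0)$ are not in $D$: if $(b_1,b_2)\in A(\pm1,0)$, then
monotonicity with respect to $(\pm1,t)$ gives $-1-b_2t\ge0$ for all $t>0$,
which is impossible.

Let $S$ be the closed upper half of the unit circle. Since $A_0(x)$ is
orthogonal to $x$, Theorem~\ref{strong}(ii) holds, and $S$ is strong invariant.
However, $\Pi_S(\theta)=S\not\subset D$, so \eqref{cond} fails.
\end{example}

The second example shows that $\T_S$ cannot be replaced by $\co\T_S$ in
Theorems~\ref{weak} and~\ref{strong}. It also shows that, in the normal cone
criteria, the condition on $\Pi_S$ cannot be replaced by \eqref{dens}.

\begin{example}\label{ex2}
Let $(e_k)$ be dense in the unit circle of $\R^2$, and let $K$ be the unit ball
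of the norm $\sum_k2^{-k}|\la e_k,\cdot\ra|$. This norm is not differentiable
at the points orthogonal to some $e_k$. So the corners of $K$ are dense in
$S:=\bd K$, and consequently $S$ contains no segment. A planar convex body has
at most countably many corners; we list those of $K$ as $q_1,q_2,\dots$. Define
\[
\varphi(\xi):=\sup_{k\ge1}\,(\la\xi,q_k\ra-k),\qquad
A:=(\partial\varphi)^{-1}.
\]
Locally, $\varphi$ is the maximum of finitely many of these affine functions.
Hence $A$ is maximal monotone and $D\subset\co\{q_k:k\ge1\}$. If
$\nu\in\N_K(q_k)$ is nonzero, then $\la\nu,q_k-q_j\ra>0$ for all $j\ne k$. So,
for large $t$, the supremum defining $\varphi(t\nu)$ is attained at the index
$k$, and $q_k\in D$. It follows that $C=K$. Since all points of $S$ are extreme
points of $K$, we also get $S\cap D=\{q_k:k\ge1\}$. Thus \eqref{dens} holds.

At a corner, $\T_S(q_k)$ is the union of the two edges of the pointed cone
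$\T_K(q_k)$. Theorem~\ref{strong}, applied to the strong invariant set $C=K$,
gives
\[
-A^\circ(q_k)\in\T_K(q_k)=\co\T_S(q_k).
\]
By \eqref{polar}, also $\la\xi,-A^\circ(q_k)\ra\le0$ for all
$\xi\in\N^F_S(q_k)$.

Nevertheless, $S$ is not weak invariant. A solution with values in $S$ lies in
the countable set $S\cap D$ for a.e. $t$. Its derivative vanishes a.e. on each
level set, so the solution is constant and equal to some $q_k$. No such
solution starts from a point of $S\setminus D$.
\end{example}

The last example shows that both theorems fail in infinite dimension, even if
$S$ is compact and $A$ is linear and self-adjoint with compact resolvent.

\begin{example}\label{ex3}
Let $(e_i)_{i\ge0}$ be the canonical basis of $\ell^2$. Put $\lambda_0:=4$,
$\lambda_{i+1}:=\lambda_i^4$ and $h_i:=\lambda_i^{-1/2}$. Let $A$ be the
diagonal operator $Ae_i=\lambda_ie_i$ on its natural domain. For each set
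$J\subset\{0,1,2,\dots\}$ containing $0$, define
\[
x_J:=\sum_{i\in J}\frac{c_{i,J}}{\lambda_i}\,e_i,\qquad
c_{i,J}:=\prod_{j\in J,\ j>i}(1-h_j\lambda_i),
\]
and let $S$ be the set of all the points $x_J$. For $j>i$ we have
$h_j\lambda_i\le\lambda_{j-1}^{-1}$, and $\sum_j\lambda_j^{-1}<\frac12$. Hence
$\frac12\le c_{i,J}\le1$, and the products and the series converge uniformly in
$J$. So $J\mapsto x_J$ is injective and continuous for the product topology,
and $S$ is homeomorphic to the Cantor set.

Moreover, $x_J\in\dom A$ exactly when $J$ is finite, which gives \eqref{dens}.
For finite $J$ and $j>\max J$,
\[
x_{J\cup\{j\}}=x_J-h_jAx_J+h_j^2e_j .
\]
Letting $j\to\infty$, we find $-Ax_J\in\T_S(x_J)$, which is \eqref{tang}. But
every continuous curve in $S$ is constant, and the only equilibrium $\theta$
does not belong to $S$. So $S$ contains no trajectory.
\end{example}

\section{Weak and strong $a$-Lyapunov pairs}

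We finally apply Theorems~\ref{weak} and~\ref{strong} to epigraphs. In this
section $a\ge0$, and $V,W:\R^n\to\R\cup\{+\infty\}$ are proper lsc functions
with $W\ge0$ and $\dom V\subset C$. The last condition is no restriction, since
the values of $V$ outside $C$ play no role.

\begin{definition}
The pair $(V,W)$ is a \emph{weak $a$-Lyapunov pair} for \eqref{ieq} if, for
each $x_0\in\dom V$, some solution starting at $x_0$ satisfies
\begin{equation}
e^{at}V(x(t))+\int_0^tW(x(s))\,ds\le V(x_0)\qquad\forall t\ge0. \label{lyap}
\end{equation}
It is a \emph{strong $a$-Lyapunov pair} if all solutions starting in $\dom V$
satisfy \eqref{lyap}.
\end{definition}

The counterpart of \eqref{dens} is the following condition, which appears as a
hypothesis in \cite{KS,AHT2}:
\begin{equation}
\text{for each }x\in\dom V\text{ there are }x_k\in\dom A\text{ with }
x_k\to x\text{ and }V(x_k)\to V(x). \label{densV}
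\end{equation}

\begin{lemma}\label{nec}
Let a solution starting at $x_0\in\dom V$ satisfy \eqref{lyap}. Then the
requirement in \eqref{densV} holds at $x_0$. Moreover, every cluster point $w$
of $t^{-1}(x(t)-x_0)$ as $t\downarrow0$ satisfies
$V'(x_0;w)\le-aV(x_0)-W(x_0)$.
\end{lemma}

\begin{proof}
By \eqref{lyap} and lower semicontinuity, $V(x(t))\to V(x_0)$ as
$t\downarrow0$. Since $x(t)\in D$ for a.e. $t$, the first claim follows. Next,
\[
\frac{V(x(t))-V(x_0)}{t}\le\frac{e^{-at}-1}{t}\,V(x_0)
-\frac{e^{-at}}{t}\int_0^tW(x(s))\,ds .
\]
As $W$ is lsc, the upper limit of the right-hand side is at most
$-aV(x_0)-W(x_0)$.
\end{proof}

As in \cite{AHN2}, we use the functions
$W_k(x):=\inf_z\{W(z)+k\|x-z\|\}$. They are nonnegative and $k$-Lipschitz, and
they increase pointwise to $W$. On $\R^n\times\R$ define
\begin{gather*}
\ell_k(x,\alpha):=-a\alpha-W_k(x)+\tfrac1k,\\
\hat F_k(x,\alpha):=F(x)\times\{\ell_k(x,\alpha)\},\qquad
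\hat A(x,\alpha):=A(x)\times\{0\}.
\end{gather*}
Then $\hat A$ is maximal monotone and $\hat F_k$ is Cusco with linear growth.
If $F$ is continuous and locally one-sided Lipschitz, so is $\hat F_k$.

\begin{lemma}\label{epi}
\begin{itemize}
\item[(i)] If \eqref{densV} holds, then $\epi V\cap\dom\hat A$ is dense in
$\epi V$.
\item[(ii)] If $(x,\alpha)\in\epi V$ and $V'(x;w)<\ell_k(x,V(x))$, then
$(w,\ell_k(x,\alpha))\in\T_{\epi V}(x,\alpha)$.
\item[(iii)] If a solution $(x(\cdot),\alpha(\cdot))$ of the system
$(\hat F_k,\hat A)$ starts at $(x_0,V(x_0))$ and remains in $\epi V$, then
\begin{equation}
e^{at}V(x(t))+\int_0^tW_k(x(s))\,ds\le V(x_0)+\frac{te^{at}}{k}
\qquad\forall t\ge0. \label{lyapk}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For (i), approximate $(x,\alpha)$ by $(x_k,\alpha+V(x_k)-V(x))$. In (ii), there
are $t_j\downarrow0$ and $w_j\to w$ such that $at_j\le1$ and
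\[
V(x+t_jw_j)\le V(x)+t_j\ell_k(x,V(x))\le\alpha+t_j\ell_k(x,\alpha).
\]
The second inequality holds because its two sides differ by
$(1-at_j)(\alpha-V(x))$. For (iii), integrate
$\frac{d}{dt}(e^{at}\alpha(t))=e^{at}(\frac1k-W_k(x(t)))$, and use
$V(x(t))\le\alpha(t)$ and $W_k\ge0$.
\end{proof}

\begin{theorem}\label{weakL}
Let $F$ be Cusco with linear growth. Then $(V,W)$ is a weak $a$-Lyapunov pair
for \eqref{ieq} if and only if \eqref{densV} holds and, for every
$x\in\dom V\cap\dom A$,
\[
\inf_{v\in F(x)}\ \inf_{x^*\in A(x)}V'(x;v-x^*)\le-aV(x)-W(x).
\]
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{nec} and Proposition~\ref{velocity}.

Conversely, note that $-aV(x)-W(x)<\ell_k(x,V(x))$. By
Lemma~\ref{epi}(i)--(ii), the set $\epi V$ satisfies statement (ii) of
Theorem~\ref{weak} for the system $(\hat F_k,\hat A)$, so it is weak invariant.
Fix $x_0\in\dom V$. By Lemma~\ref{epi}(iii), for each $k$ there is a solution
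$x_k(\cdot)$ of \eqref{ieq} from $x_0$ which satisfies \eqref{lyapk}. By
Proposition~\ref{compact}, a subsequence converges locally uniformly to a
solution $x(\cdot)$. Since $V$ is lsc and $W_j\le W_k$ for $j\le k$, we obtain
\[
e^{at}V(x(t))+\int_0^tW_j(x(s))\,ds\le V(x_0)\qquad\forall t\ge0,\ j\ge1 .
\]
Monotone convergence as $j\to\infty$ gives \eqref{lyap}.
\end{proof}

The criteria by contingent derivatives in \cite[Corollary~5.6]{AHN2} assume
that $F$ is Lipschitz, that $\dom V\subset\dom A$, and that $A^\circ$ is
locally bounded on $\dom V$. The next theorem weakens the first assumption and
removes the other two.

\begin{theorem}\label{strongL}
Let $F$ be Cusco with linear growth, continuous and locally one-sided
Lipschitz. The following statements are equivalent.
\begin{itemize}
\item[(i)] $(V,W)$ is a strong $a$-Lyapunov pair for \eqref{ieq}.
\item[(ii)] Condition \eqref{densV} holds and, for every
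$x\in\dom V\cap\dom A$,
\[
\sup_{v\in F(x)}V'(x;v-\Pi_{A(x)}(v))\le-aV(x)-W(x).
\]
\item[(iii)] Condition \eqref{densV} holds and, for every
$x\in\dom V\cap\dom A$,
\[
\sup_{v\in F(x)}\ \inf_{x^*\in A(x)}V'(x;v-x^*)\le-aV(x)-W(x).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Solutions exist from every point of $\dom V$, so
Lemma~\ref{nec} gives \eqref{densV}. Let $x\in\dom V\cap D$ and $v\in F(x)$. In
the proof of Theorem~\ref{strong} we constructed a solution from $x$ whose
right derivative at $0$ is $v-\Pi_{A(x)}(v)$. Lemma~\ref{nec} applied to this
solution gives the inequality.

(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). By Lemma~\ref{epi}(i)--(ii), the set $\epi V$ satisfies
statement (iii) of Theorem~\ref{strong} for each system $(\hat F_k,\hat A)$, so
it is strong invariant. Let $x(\cdot)$ be a solution of \eqref{ieq} from
$x_0\in\dom V$, and let $\alpha_k$ solve $\dot\alpha=\ell_k(x(t),\alpha)$ with
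$\alpha(0)=V(x_0)$. Then $(x(\cdot),\alpha_k(\cdot))$ solves the system
$(\hat F_k,\hat A)$, and so it remains in $\epi V$. By Lemma~\ref{epi}(iii),
inequality \eqref{lyapk} holds for every $k$. Letting $k\to\infty$ gives
\eqref{lyap}.
\end{proof}

\end{document}
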